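# On the central limit theorem for nearly reversible geometrically ergodic Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a geometrically ergodic Markov chain with stationary distribution $\pi$, the condition $\pi(h^2)<\infty$ yields a central limit theorem if the chain is reversible. Häggström showed that it does not in general, and the best general substitute is $\pi(h^2\log^+|h|)<\infty$. We determine what lies in between. If the chain satisfies the sector condition with half-angle $\alpha\pi/2$, where $0<\alpha<1$, then $\pi(h^2(\log^+|h|)^\alpha)<\infty$ suffices, and for each $\alpha$ a counterexample shows that no nondecreasing weight of smaller order does. We also show that a nonincreasing bound $\tau_j$ on the singular values of $P-P^*$, where $P$ is the transition operator, makes a second moment sufficient for all geometrically ergodic chains obeying the bound if and only if $\sum_j\tau_j/j<\infty$.

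## 1 Introduction

Consider a Markov chain $X_0,X_1,\ldots$ with transition kernel $P$ on a countably generated state space $\mathcal X$, started from its stationary distribution $\pi$. For $h:\mathcal X\to\mathbb R$, put $S_n(h)=\sum_{i=1}^n h(X_i)$. We ask how the integrability of $h$ needed for $S_n(h)$ to be asymptotically normal depends on how far the chain is from being reversible.

**Definition 1.1** *The chain is **geometrically ergodic**, with rate $\rho<1$, if there is a finite function $C$ such that*
$$d_{TV}(P^n(x,\cdot),\pi)\le C(x)\rho^n\quad\text{for all }x\text{ and }n.$$
*We say that $h$ **obeys the CLT** if $(S_n(h)-n\pi(h))/\sqrt n$ converges in distribution to $N(0,\sigma^2)$ for some $\sigma^2\ge0$. We say that $h$ **violates the CLT under every normalization** if this sequence is not tight and, in addition, there are no constants $a_n$ and $b_n>0$ for which $(S_n(h)-a_n)/b_n$ converges in distribution to $N(0,1)$.*

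Part (a) of the next theorem is due to Roberts and Rosenthal [20]. Part (b) is due to Doukhan, Massart and Rio [7] (see also [14]), and refines the $2+\varepsilon$ moment condition of Ibragimov and Linnik [13].

**Theorem 1.2** *For a geometrically ergodic chain, $h$ obeys the CLT, with $\sigma^2=\lim_n\operatorname{Var}S_n(h)/n$, provided that either*

*(a) the chain is reversible and $\pi(h^2)<\infty$, or*

*(b) $\pi(h^2\log^+|h|)<\infty$.*

Häggström [11] showed that reversibility cannot be dropped from (a). Earlier examples with the same consequence are due to Bradley [2] and Herrndorf [12], and the sharpness of [7] for general mixing sequences is studied in [3]. Kontoyiannis and Meyn [15] deduced that geometric ergodicity does not imply a spectral gap in $L^2(\pi)$. More recently, Bradley [4] showed that the geometric rate in (a) cannot be relaxed, and Cuny and Lin [6] studied normal transition operators. Brown, Rosenthal and Zhou [5] characterized the CLT for a given $h$ through the Poisson equation.

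What survives of (a) when the chain is only nearly reversible? In central limit theory the customary way to express this is Varadhan's sector condition [21]. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, and put $\mathcal E(f)=\langle f,(I-P)f\rangle$ for real $f$.

**Definition 1.3** *For $0\le\alpha<1$, the chain is **$\alpha$-sectorial** if for all real $f,g\in L^2(\pi)$,*
$$|\langle f,Pg\rangle-\langle g,Pf\rangle|\le2\tan(\alpha\pi/2)\sqrt{\mathcal E(f)\mathcal E(g)}.\tag{1}$$

By considering $tf+ig/t$ for $t>0$, one sees that (1) holds exactly when, for every complex $f\in L^2(\pi)$, the number $\langle f,(I-P)f\rangle$ lies in the sector
$$\Gamma_\alpha=\{re^{i\varphi}:r\ge0,\ |\varphi|\le\alpha\pi/2\}.$$
The case $\alpha=0$ is reversibility, while membership of $\Gamma_1$ is automatic. The two parts of Theorem 1.2 thus sit at the ends of a scale. Our first two results give the exact moment condition at every point between them.

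**Theorem 1.4** *For all $\alpha,\rho\in(0,1)$ there is an $\alpha$-sectorial chain on a countable state space, geometrically ergodic with rate $\rho$, with the following property. If $\psi:[0,\infty)\to[1,\infty)$ is nondecreasing and*
$$\liminf_{t\to\infty}\frac{\psi(t)}{(\log t)^\alpha}=0,$$
*then some $h$ with $\pi(h^2\psi(|h|))<\infty$ violates the CLT under every normalization.*

**Theorem 1.5** *Let $0<\alpha<1$. If the chain is geometrically ergodic and $\alpha$-sectorial, then every $h$ with $\pi(h^2(\log^+|h|)^\alpha)<\infty$ obeys the CLT.*

So no positive angle, however small, rescues a bare second moment. A different kind of closeness to reversibility does. Let $P^*$ be the adjoint of $P$, that is, the transition operator of the time-reversed chain. For a bounded operator $T$, define the singular values
$$s_j(T)=\inf\{\|T-F\|:\operatorname{rank}F<j\},\qquad j\ge1.$$

**Theorem 1.6** *Let $\tau_1\ge\tau_2\ge\cdots\ge0$.*

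*(a) Suppose that $\sum_j\tau_j/j=\infty$. Then for every $\rho\in(0,1)$ there is a chain on a countable state space, geometrically ergodic with rate $\rho$, such that $s_j(P-P^*)\le\tau_j$ for all $j$ and some $h\in L^2(\pi)$ violates the CLT under every normalization.*

*(b) Suppose that $\sum_j\tau_j/j<\infty$. Then for every geometrically ergodic chain with $s_j(P-P^*)\le\tau_j$ for all $j$, the spectral radius of $P$ on the mean-zero functions in $L^2(\pi)$ is less than 1, and every $h\in L^2(\pi)$ obeys the CLT.*

For instance, Theorem 1.2(a) remains true if the singular values of $P-P^*$ are merely $O((\log j)^{-1-\varepsilon})$. It can fail if they are at most $\varepsilon/\log(j+1)$. The series in Theorem 1.6 is the one that Macaev [17] found to govern triangular truncation of operators (see [9]), and part (b) rests on his inequality. The point of part (a) is that the inequality can be saturated by nonnegative, almost stochastic matrices.

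Section 2 defines a family of chains, and Section 3 constructs $h$. Both follow the plan of [11], with the deterministic countdown used there replaced by one with random jumps. Section 4 chooses the jumps and proves Theorems 1.4 and 1.6(a). Sections 5 and 6 prove Theorems 1.5 and 1.6(b).

We shall use one standard fact ([18, Chapter 15], [20, Proposition 2.1]). For a geometrically ergodic chain there are a function $V\ge1$ with $\pi(V)<\infty$, and constants $\lambda,\theta\in(0,1)$ and $c_0<\infty$, such that $\pi$-almost everywhere
$$PV\le\lambda V+c_0,\qquad d_{TV}(P^n(x,\cdot),\pi)\le c_0V(x)\theta^n.\tag{2}$$
It follows that, for bounded $u$ and $v$,
$$|\operatorname{Cov}(u(X_0),v(X_n))|\le C\theta^n\|u\|_\infty\|v\|_\infty.\tag{3}$$
From now on, $C$ denotes a finite constant that may change from line to line.

## 2 The Markov chain

Fix $\rho\in(0,1)$. For each $k\ge1$ we take a height $N_k\in\{1,2,\ldots\}$, a random jump $J_k\in\{1,2,\ldots\}$ and a mass $m_k>0$, subject to
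$$\sum_k m_k(2/\rho)^{N_k}\le\rho/4.\tag{4}$$
The state space consists of a state $0$ and the *columns* $\{(k,b):1\le b\le N_k\}$, $k\ge1$. Put
$$\pi(k,b)=\frac{m_k}{N_k},\qquad\pi(0)=1-\sum_km_k\ge\frac12.$$
The chain moves as follows.

- From $(k,b)$, it draws a fresh copy of $J_k$. It moves to $(k,b-J_k)$ if $J_k<b$, and to $0$ otherwise.
- From $0$, it moves to $(k,b)$ with probability $\pi(k,b)\,\mathbb P(J_k>N_k-b)/\pi(0)$. With the remaining probability it stays at $0$.

Under $\pi$, the state $(k,b)$ receives mass $\pi(k,b)\mathbb P(J_k\le N_k-b)$ from its own column and mass $\pi(k,b)\mathbb P(J_k>N_k-b)$ from $0$. These add up to $\pi(k,b)$, so $\pi$ is stationary. Writing
$$q_k=\frac{\mathbb E\min(J_k,N_k)}{N_k},$$
we obtain, by summing over $b$,
$$\mathbb P(X_0=0,\ X_1\text{ is in column }k)=m_kq_k.\tag{5}$$

**Proposition 2.1** *The chain is geometrically ergodic with rate $\rho$.*

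**Proof:** Put $U(k,b)=(2/\rho)^b$ and $U(0)=0$. Every jump is at least 1, so $PU(x)\le(\rho/2)U(x)$ for $x\ne0$. By (4), $PU(0)\le\rho/2$.

For a signed measure $\mu$ of total mass zero, let $|\mu|_U=\sum_x|\mu(x)|U(x)$. Then
$$|\mu(0)|\le\sum_{x\ne0}|\mu(x)|\le|\mu|_U,$$
and hence
$$|\mu P|_U\le\sum_x|\mu(x)|PU(x)\le\frac\rho2|\mu|_U+\frac\rho2|\mu(0)|\le\rho|\mu|_U.$$
Iterating this from $\mu=\delta_x-\pi$ gives $d_{TV}(P^n(x,\cdot),\pi)\le|\mu P^n|_U\le(U(x)+1)\rho^n$. $\square$

## 3 The function $h$

We first record that a single visit to a column can distort the sum. Let $I_k$ be the indicator of column $k$, and put
$$n_k=\Big\lfloor\frac1{8m_kq_k}\Big\rfloor,\qquad Z_k=q_kS_{n_k}(I_k).$$

**Lemma 3.1** *If $m_k\le1/20$, then $Z_k\ge0$, $\mathbb EZ_k\le1/8$ and $\mathbb P(Z_k\ge1/4)\ge0.01$.*

**Proof:** We drop the index $k$. The first two claims are immediate. For the third, let $\ell=\lfloor1/(4q)\rfloor$, and let $E_i$ be the event that $X_{i-1}=0$ while $X_i,\ldots,X_{i+\ell}$ all lie in the column. Write $p=\mathbb P(E_i)$.

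The entrance probabilities are nondecreasing in $b$, so a visit to the column begins above height $N/2$ with probability at least $1/2$. By Markov's inequality, the sum of $\ell$ copies of $\min(J,N)$ exceeds $N/2$ with probability at most $2\ell q\le1/2$. If it does not, such a visit lasts at least $\ell$ further steps. Together with (5), this gives $mq/4\le p\le mq$.

For $i<j$, the events $E_i$ and $E_j$ are disjoint if $j-1\le i+\ell$. Otherwise the Markov property at time $j-1$ gives $\mathbb P(E_i\cap E_j)\le p^2/\pi(0)\le2p^2$.

Put $n'=n-\ell$. Then $1/8\ge n'mq\ge1/8-5m/4\ge1/16$, so $1/64\le n'p\le1/8$. Each of $E_1,\ldots,E_{n'}$ implies $Z\ge1/4$. By Bonferroni's inequality, their union has probability at least $n'p(1-n'p)\ge7/512$. $\square$

**Proposition 3.2** *Let $\psi\ge1$ be nondecreasing, and suppose that $\liminf_kq_k\psi(1/m_k)=0$. Then some $h$ with $\pi(h^2\psi(|h|))<\infty$ violates the CLT under every normalization.*

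**Proof:** We choose numbers $B_j$ and indices $k_1<k_2<\cdots$ inductively, and set
$$H_j=B_jq_{k_j}\sqrt{n_{k_j}},\qquad h_j=\sum_{i\le j}H_iI_{k_i},\qquad h=\sum_iH_iI_{k_i},$$
with $h_0=0$. Once $h_{j-1}$ is known, the quantity $v_{j-1}^2=\sup_n\operatorname{Var}S_n(h_{j-1})/n$ is finite by (3). Since $m_k\to0$, we can pick first $B_j$ and then $k_j$ so that

(i) $B_j\ge j(1+v_{j-1})$,

(ii) $B_j^2q_{k_j}\psi(1/m_{k_j})\le2^{-j}$,

(iii) $m_{k_j}\le1/20$, and $m_{k_j}n_{k_i}\le2^{-j}$ for all $i<j$.

We have $H_j^2m_{k_j}\le B_j^2q_{k_j}\le1$, and so $H_j\le1/m_{k_j}$. Condition (ii) now gives $\pi(h^2\psi(|h|))\le\sum_j2^{-j}<\infty$.

Take $n=n_{k_j}$. By (iii), the probability that one of $X_1,\ldots,X_n$ lies in a column $k_i$ with $i>j$ is at most $2^{-j}$. By (i), the variance of $S_n(h_{j-1})/(B_j\sqrt n)$ is at most $j^{-2}$. Therefore, as $j\to\infty$,
$$\frac{S_n(h)-n\pi(h_{j-1})}{B_j\sqrt n}-Z_{k_j}\longrightarrow0\quad\text{in probability}.\tag{6}$$

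By Lemma 3.1, a subsequence of $(Z_{k_j})$ converges in distribution to a law $\nu$ on $[0,\infty)$ that has mean at most $1/8$ and gives positive mass to $[1/4,\infty)$. Such a law is neither degenerate nor normal. By (6) and the convergence of types theorem, no affine normalization of $S_n(h)$ converges to $N(0,1)$.

Finally, if $(S_n(h)-n\pi(h))/\sqrt n$ were tight, then (6) and $B_j\to\infty$ would force $\nu$ to be degenerate. $\square$

## 4 The jumps

Let $Q_k$ be the $N_k\times N_k$ matrix $Q_k(b,b')=\mathbb P(J_k=b-b')$. It is the restriction of $P$ to column $k$. Since $\pi$ is constant on the column, the restriction of $P^*$ is the transpose $Q_k^T$.

For Theorem 1.4 we use the Sibuya distribution, for which $I-Q_k$ is a fractional power of the difference operator. That such powers are sectorial is well known; see Dungey [8].

**Proof of Theorem 1.4:** Take $N_k=k$ and $m_k=(\rho/4)^{k+1}$, so that (4) holds. Let every $J_k$ have the law of $J$, where
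$$\mathbb Ez^J=1-(1-z)^\alpha,\qquad|z|\le1.$$
The coefficient of $z^l$ is $\alpha(1-\alpha)\cdots(l-1-\alpha)/l!$ for $l\ge1$. These numbers are positive and sum to 1, so $J$ is well defined.

We check the sector condition. Adding a constant to $f$ does not change $\langle f,(I-P)f\rangle$, so we may assume that $f(0)=0$. With $\hat f_k(x)=\sum_bf(k,b)e^{ibx}$, Parseval's identity gives
$$\langle f,(I-P)f\rangle=\sum_k\frac{m_k}{N_k}\cdot\frac1{2\pi}\int_0^{2\pi}(1-e^{ix})^\alpha|\hat f_k(x)|^2\,dx.$$
As $1-e^{ix}$ has nonnegative real part, its $\alpha$th power lies in the closed convex cone $\Gamma_\alpha$. Hence so does the sum, and the chain is $\alpha$-sectorial.

Next, $\min(y,1)\le2(1-e^{-y})$ for $y\ge0$, so
$$q_k\le2\,\mathbb E(1-e^{-J/k})=2(1-e^{-1/k})^\alpha\le2k^{-\alpha}.$$
For large $t$, let $k$ be the largest index with $1/m_k\le t$. Then $k$ is of order $\log t$, and
$$q_k\psi(1/m_k)\le C\psi(t)/(\log t)^\alpha.$$
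Propositions 2.1 and 3.2 complete the proof. $\square$

**Remark.** At $\alpha=1$ we get $J=1$, which is the deterministic countdown of [11]. The same argument then shows that the logarithm in Theorem 1.2(b) is needed.

For Theorem 1.6(a) we prescribe the singular values first and read off the jump distribution from them.

**Lemma 4.1** *Let $\gamma_1\ge\gamma_2\ge\cdots>0$ satisfy $\sum_j\gamma_j/j=\infty$, and let $\delta>0$. There are an integer $N$ and a random variable $J\in\{1,\ldots,N-1\}$ such that $\mathbb EJ\le\delta N$, and the $N\times N$ matrix $Q(b,b')=\mathbb P(J=b-b')$ satisfies $s_j(Q-Q^T)\le\gamma_j$ for all $j$.*

**Proof:** Put $c_t=\gamma_{2t}$ for $1\le t\le N$, and $c_{N+1}=0$. Let $\beta_t=(c_t+c_{t+1})/2$, and define an odd, $2N$-periodic function on the integers by
$$a(l)=\frac1N\sum_{t=1}^N\beta_t\sin\frac{\pi tl}N.$$
We use twice the identity for the conjugate Dirichlet kernel,
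$$\sum_{t=1}^{m-1}\sin tx+\frac12\sin mx=\frac12(1-\cos mx)\cot\frac x2,\qquad0<x\le\pi.\tag{7}$$

First, summation by parts and (7) give, for $1\le l<N$,
$$a(l)=\frac1{2N}\cot\frac{\pi l}{2N}\sum_{m=1}^N(c_m-c_{m+1})\Big(1-\cos\frac{\pi ml}N\Big).$$
Thus $0\le a(l)\le c_1/l$.

Second, (7) with $m=N$ and $x=\pi t/N$ gives
$$W:=\sum_{l=1}^{N-1}a(l)=\frac1N\sum_{\substack{t\le N\\t\text{ odd}}}\beta_t\cot\frac{\pi t}{2N}\ge\sum_{\substack{t\le N/2\\t\text{ odd}}}\frac{\gamma_{2t}}{4t}.$$
Here we used $\cot y\ge\pi/(4y)$ for $0<y\le\pi/4$. Since $\gamma$ is monotone, the right side tends to infinity with $N$. Choose $N$ so that $W\ge\max(1,\gamma_2/\delta)$, and let $\mathbb P(J=l)=a(l)/W$ for $1\le l<N$. Then $\mathbb EJ\le Nc_1/W\le\delta N$.

Because $a$ is odd, $(Q-Q^T)(b,b')=a(b-b')/W$ for all $b,b'$. So $W(Q-Q^T)$ is a submatrix of the $2N\times2N$ circulant matrix with kernel $a$. That matrix is normal, with nonzero eigenvalues $\pm i\beta_t$, $1\le t<N$. Consequently
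$$s_j(Q-Q^T)\le\beta_{\lceil j/2\rceil}\le\gamma_j$$
for $j\le N$, and the remaining singular values vanish. $\square$

**Proof of Theorem 1.6(a):** All $\tau_j$ are positive. Having chosen $N_1,\ldots,N_{k-1}$ with sum $d$, obtain $N_k$ and $J_k$ from Lemma 4.1 with $\gamma_j=\tau_{d+j+2}/2$ and $\delta=1/k$. Then choose the masses so that (4) holds and $8\sum_km_k\le(\tau_3/2)^2$. Since $q_k\le1/k$, Propositions 2.1 and 3.2 apply, the latter with $\psi=1$.

It remains to bound the singular values. Write $P-P^*=T+T'$, where $T$ is the direct sum of the matrices $Q_k-Q_k^T$, and $T'$ consists of the row and the column indexed by the state $0$. If the singular values of the blocks of $T$ are listed block by block, the $j$th entry is at most $\tau_{j+2}/2$. Since $\tau$ is nonincreasing, $s_j(T)\le\tau_{j+2}/2$.

The operator $T'$ is antisymmetric and has rank at most 2. Its norm is
$$\frac{\|(P-P^*)\mathbf 1_{\{0\}}\|}{\sqrt{\pi(0)}}=\frac{\|(P-P^*)\mathbf 1_{\mathcal X\setminus\{0\}}\|}{\sqrt{\pi(0)}}\le\Big(8\sum_km_k\Big)^{1/2}\le\frac{\tau_3}2.$$
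For $j\ge3$ we get $s_j(P-P^*)\le s_{j-2}(T)\le\tau_j$. For $j\le2$ we get $s_j(P-P^*)\le\|T\|+\|T'\|\le\tau_3\le\tau_j$. $\square$

## 5 The moment condition

In this section the chain is an arbitrary geometrically ergodic, $\alpha$-sectorial one, with $0<\alpha<1$. Put $A=I-P$ and $\varphi=\alpha\pi/2$.

The exponent $\alpha$ enters through the next lemma. Its proof is a Phragmén–Lindelöf argument for the resolvent, of a kind familiar from the theory of nonselfadjoint operators. We use the two-constants theorem [19, Section 4.3] in the following form. Suppose that $F$ is analytic near the closure of a Jordan domain, with $|F|\le aK$ on a boundary arc and $|F|\le a$ on the rest of the boundary, where $K\ge1$. Then $|F(z)|\le aK^\omega$, where $\omega$ is the harmonic measure of the arc seen from $z$.

**Lemma 5.1** *There is a constant $C$, depending only on the chain and $\alpha$, such that for all $M\ge e$ and all real $u$ with $\pi(u)=0$ and $|u|\le M$,*
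$$\Big|\sum_{n\ge0}\langle u,P^nu\rangle\Big|\le C(\log M)^\alpha\big(\|u\|^2+M^{-1}\big).$$

**Proof:** Let $\delta=(1-\theta)/2$. By (3), the function
$$F(z)=\sum_{n\ge0}(1-z)^{-n-1}\langle u,P^nu\rangle$$
is analytic in the disc $|z|<\delta$, and $|F|\le C_1M^2$ there, for some $C_1\ge1$ depending only on the chain. We must estimate $F(0)$.

The numerical range of $A$ lies in $\Gamma_\alpha$. Hence for $z\notin\Gamma_\alpha$, the operator $A-z$ has an inverse of norm at most $1/\operatorname{dist}(z,\Gamma_\alpha)$. The identity $F(z)=\langle u,(A-z)^{-1}u\rangle$ holds for $-\delta<z<0$ by the Neumann series. By analytic continuation it holds throughout the connected set $\{|z|<\delta\}\setminus\Gamma_\alpha$.

Put $r=(\delta/4)(\log M)^{-\alpha}$, and consider the shifted sector
$$\Omega=\{z:0<|z+r|<\delta/2,\ |\arg(z+r)|<\varphi\}.$$
It contains $0$, and its closure lies in the disc. Its two straight sides are at distance at least $r\sin\varphi$ from $\Gamma_\alpha$. On these sides, therefore,
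$$|F|\le a:=\frac{\|u\|^2+M^{-1}}{r\sin\varphi}.$$
On the circular arc, $|F|\le C_1M^2\le aC_1M^3$.

The map $z\mapsto(2(z+r)/\delta)^{1/\alpha}$ takes $\Omega$ conformally onto the right half of the unit disc, and takes $0$ to $\zeta=2^{-1/\alpha}/\log M$. The harmonic measure of the semicircle seen from $\zeta$ is $(4/\pi)\arctan\zeta\le1/\log M$. Thus
$$|F(0)|\le a\,(C_1M^3)^{1/\log M}\le C_1e^3a.\qquad\square$$

The next step passes to finite times. It is a version of the usual variance estimate under the sector condition.

**Lemma 5.2** *For $u$ and $M$ as in Lemma 5.1, and all $n$,*
$$\operatorname{Var}S_n(u)\le Cn(\log M)^\alpha\big(\|u\|^2+M^{-1}\big).$$

**Proof:** By (2), $\|P^nu\|^2\le M\pi(|P^nu|)\le CM^2\theta^n$. So $f=\sum_{n\ge0}P^nu$ lies in $L^2(\pi)$ and solves $Af=u$. Moreover, $\mathcal E(f)=\langle f,u\rangle$ is the sum estimated in Lemma 5.1. It therefore suffices to show that $\operatorname{Var}S_n(u)\le Cn\mathcal E(f)$.

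Every real $g\in L^2(\pi)$ satisfies
$$2\mathcal E(g)=\|g\|^2-\|Pg\|^2+\|Ag\|^2.\tag{8}$$
Consider the decomposition
$$\sum_{i=0}^{n-1}u(X_i)=\sum_{i=1}^n\big(f(X_i)-Pf(X_{i-1})\big)+\big(f(X_0)-f(X_n)\big).$$
The first term on the right is a martingale with second moment $n(\|f\|^2-\|Pf\|^2)\le2n\mathcal E(f)$. The second has second moment $2D_n$, where $D_n=\langle f,f-P^nf\rangle\ge0$. So $\operatorname{Var}S_n(u)\le4Y$, where $Y=D_n+n\mathcal E(f)$.

We have $\|f\|^2-\|P^nf\|^2=2D_n-\|f-P^nf\|^2\le2D_n$, and (8) gives $\|u\|^2\le2\mathcal E(f)$. Summing (8) over $g=P^kf$ therefore yields
$$\sum_{k=0}^{n-1}\mathcal E(P^kf)=\frac12\big(\|f\|^2-\|P^nf\|^2\big)+\frac12\sum_{k=0}^{n-1}\|P^ku\|^2\le Y.$$
Let $K=1+\tan\varphi$. Applying the Cauchy–Schwarz inequality to the symmetric part of $A$, and (1) to its antisymmetric part, we get $|\langle f,Ag\rangle|\le K\sqrt{\mathcal E(f)\mathcal E(g)}$. Hence
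$$D_n=\sum_{k=0}^{n-1}\langle f,AP^kf\rangle\le K\sqrt{n\mathcal E(f)Y}.$$
Since also $n\mathcal E(f)\le\sqrt{n\mathcal E(f)Y}$, we conclude that $Y\le(K+1)^2n\mathcal E(f)$. $\square$

**Proof of Theorem 1.5:** Constants may now depend on $h$. Put $t_j=\exp(2^j)$, and split the large values of $h$ into the layers
$$g_j=h\,\mathbf 1\{t_{j-1}<|h|\le t_j\},\qquad j\ge1.$$
Where $g_j\ne0$ we have $\log(2t_j)\le4\log|h|$. Lemma 5.2, with $u=g_j-\pi(g_j)$ and $M=2t_j$, gives
$$\frac1n\operatorname{Var}S_n(g_j)\le C\pi\big(g_j^2(\log^+|h|)^\alpha\big)+C2^j/t_j=:\varepsilon_j.$$
By the moment assumption, $\sum_j\varepsilon_j<\infty$.

Layers that are not adjacent are almost uncorrelated. Let $i\le j-2$, so that $t_i\le t_{j-1}^{1/2}$. The covariance of $g_i(X_a)$ and $g_j(X_b)$ is bounded in absolute value by
$$2t_i\,\pi(|g_j|)\le2t_i\,\pi(h^2)/t_{j-1}\le Ct_{j-1}^{-1/2}.$$
By (3), it is also bounded by $C\theta^{|a-b|}t_{j-1}^{5/2}$. The geometric mean of these two bounds, with weights $11/12$ and $1/12$, is $C\theta^{|a-b|/12}t_{j-1}^{-1/4}$. Summing over $a$ and $b$, we get
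$$|\operatorname{Cov}(S_n(g_i),S_n(g_j))|\le Cn\,t_{j-1}^{-1/4}.$$

For adjacent layers we use the Cauchy–Schwarz inequality. Since $\sum_{j>m}g_j$ converges in $L^2(\pi)$ to $h\mathbf 1\{|h|>t_m\}$, we arrive at
$$\sup_n\frac1n\operatorname{Var}S_n\big(h\mathbf 1\{|h|>t_m\}\big)\le3\sum_{j>m}\varepsilon_j+C\sum_{j>m}j\,t_{j-1}^{-1/4}.\tag{9}$$
The right side tends to $0$ as $m\to\infty$.

By Theorem 1.2(b), the bounded function $h\mathbf 1\{|h|\le t_m\}$ obeys the CLT, with a variance $\sigma_m^2$ that is the limit of its normalized variances. By (9), $(\sigma_m)$ is a Cauchy sequence, with limit $\sigma$, say. Also by (9), the centred and normalized sums of the truncations approximate those of $h$ in $L^2$, uniformly in $n$. Hence $h$ obeys the CLT with variance $\sigma^2$; see [1, Theorem 3.2]. $\square$

## 6 The spectral gap

Write $\|T\|_\omega=\sum_js_j(T)/j$. The following lemma is a finite-dimensional form of Macaev's theorem [17, 9]. We include a proof, which adapts the usual halving argument for triangular truncation (compare [16]).

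**Lemma 6.1** *A complex square matrix $T$ with spectral radius $r$ satisfies $\|T\|\le r+12\|T-T^*\|_\omega$.*

**Proof:** Let $\Delta(B)$ denote the strictly upper triangular part of a matrix $B$. By Schur's theorem we may assume that $T$ is upper triangular. Then $T$ is the sum of $\Delta(T-T^*)$ and a diagonal matrix of norm $r$. So it suffices to prove that $\|\Delta(B)\|\le12\|B\|_\omega$ for every $B$.

Suppose first that $B$ has rank $k$ and $\|B\|\le1$. Give the index $i$ the weight $\sum_j|B_{ij}|^2$. The total weight is at most $k$. An interval $G$ of indices, of weight $w$, can be split into a left interval $G_-$, a point $p$ and a right interval $G_+$, where $G_-$ and $G_+$ each have weight at most $w/2$.

The pairs $i<j$ in $G$ that lie neither within $G_-$ nor within $G_+$ form the two rectangles $G_-\times(\{p\}\cup G_+)$ and $\{p\}\times G_+$. Each of the corresponding submatrices has norm at most $\min(1,\sqrt w)$.

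Split recursively, starting from the whole index set. The intervals at depth $d$ are disjoint and have weight at most $k2^{-d}$. Their contribution to $\Delta(B)$ is therefore block diagonal, of norm at most $2\min(1,\sqrt{k2^{-d}})$. Summing over $d\ge0$,
$$\|\Delta(B)\|\le2\log_2k+9\le12\sum_{j\le k}\frac1j.$$

For general $B$, the singular value decomposition gives $B=\sum_k(s_k(B)-s_{k+1}(B))B_k$, where $B_k$ has rank $k$ and norm 1. Apply the last bound to each $B_k$ and sum by parts. $\square$

**Proof of Theorem 1.6(b):** Let $V$ be as in (2), and let $D$ be multiplication by $\mathbf 1\{V>R\}$. Put $K=P-P^*$. As $\|K\|_\omega<\infty$, the singular values of $K$ tend to $0$, so $K$ is compact. When $R\to\infty$ we have $D\to0$ strongly, and hence $\|DKD\|\to0$. Since $s_j(DKD)\le\min(\tau_j,\|DKD\|)$, dominated convergence gives $\|DKD\|_\omega\to0$. We may thus fix $R$ and $\eta>0$ such that
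$$\kappa:=(1+\eta)(\lambda+c_0/R)+12\|DKD\|_\omega<1.$$

We claim that $\|DPD\|\le\kappa$. Take finitely many disjoint sets $G_i\subseteq\{R<V<\infty\}$ of positive measure, with $v_i\le V\le(1+\eta)v_i$ on $G_i$ for some constants $v_i>0$. Let $E$ be the orthogonal projection onto the span of their indicators. In the basis of indicators, $EPE$ has the nonnegative entries
$$p_{ij}=\frac1{\pi(G_i)}\int_{G_i}P(x,G_j)\,\pi(dx).$$
By (2),
$$\sum_jp_{ij}v_j\le\frac1{\pi(G_i)}\int_{G_i}PV\,d\pi\le(1+\eta)(\lambda+c_0/R)\,v_i.$$
So the spectral radius of $EPE$ is at most $(1+\eta)(\lambda+c_0/R)$. As $\|EKE\|_\omega\le\|DKD\|_\omega$, Lemma 6.1, applied in an orthonormal basis, gives $\|EPE\|\le\kappa$. Any two functions in the range of $D$ can be approximated by functions in the range of a common such $E$, and the claim follows.

Now let $f\in L^2(\pi)$ have mean zero. For almost every $x$ with $V(x)\le R$, the Cauchy–Schwarz inequality for the measure $|P^n(x,\cdot)-\pi|$ and (2) give
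$$|P^nf(x)|^2\le2c_0R\theta^n\big(P^n|f|^2(x)+\|f\|^2\big).$$
Integrating, we get $\|(I-D)P^nf\|\le C\theta^{n/2}\|f\|$.

Decomposing according to the first visit to $\{V\le R\}$,
$$P^nf=\sum_{k=0}^{n-1}(DP)^k(I-D)P^{n-k}f+(DP)^nf.$$
By the claim, $\|(DP)^k\|\le\kappa^{k-1}$. Therefore
$$\|P^nf\|\le C(n+1)\max(\kappa,\sqrt\theta)^n\|f\|,$$
which proves the assertion about the spectral radius.

In particular, for any $h\in L^2(\pi)$ the equation $g-Pg=h-\pi(h)$ has a solution $g\in L^2(\pi)$. For a stationary ergodic chain, this implies that $h$ obeys the CLT, by the theorem of Gordin and Lifšic [10]. $\square$
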